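# The Price of Truncation in Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k$-sparse linear regression with a fixed $n\times d$ design, where each response is a Gaussian conditioned to lie in a known set $S$ of constant probability. Without truncation, mutual incoherence lets the Lasso select every coefficient above a threshold of order $\sqrt{\log d/n}$. We determine the factor by which truncation raises the best possible threshold, when $\log d=k^{o(1)}$.

1. Over all sets $S$, the worst factor is $k^{1/12+o(1)}$. A union of two intervals attains it.
2. For a half-line, the factor is $\Theta((\log k)^{3/4})$. For a bounded interval, it is $\Theta(\log k/\log\log k)$.

The factor is thus unbounded, although truncation changes the Fisher information only by a constant factor. It becomes constant if the design has bounded entries and $n\ge k^2\log d$.

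## 1 Introduction

In truncated regression, a response is recorded only when it falls in a set $S\subseteq\mathbb R$. We are given a design $X\in\mathbb R^{n\times d}$ and independent responses
$$y_i\sim\mathcal N(\theta_i,1)\text{ conditioned on }S,\qquad \theta=X\Omega^*.$$
The support $K$ of $\Omega^*$ has at most $k$ elements. For Gaussian designs and a known set of constant probability, truncation costs only a constant factor in $\ell_2$ error [DRZ20].

Bhattacharyya, Desai, Nagarajan and Panageas [BDNP20] studied the recovery of $K$ for fixed designs. Their $\ell_\infty$ bound does not tend to zero with $n$, and it requires a bound on every entry of $X$. They asked whether these two features can be removed. We ask a more basic question: *what is the smallest coefficient that any estimator can select, and how does it depend on the shape of $S$?*

**Statement of the results.** Put $\Gamma=X^\top X/n$ and let $16\le k\le d$. We use the classical assumptions for the Lasso, together with a survival assumption. The constants $\alpha,\beta\in(0,1)$ and $\sigma_{\min}\in(0,1]$ are fixed.

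- **(A1) Survival probability.** $\Pr[\mathcal N(\theta_i,1)\in S]\ge\alpha$ for all $i$.
- **(A2) Minimum eigenvalue.** $\Gamma_{KK}\succeq\sigma_{\min}I$.
- **(A3) Mutual incoherence.** $\|\Gamma_{jK}\Gamma_{KK}^{-1}\|_1\le\beta$ for all $j\notin K$.
- **(A4) Column normalization.** $\Gamma_{jj}\le1$ for all $j$.

An estimator $\hat\Omega$ *succeeds at level $\rho$* if
$$\operatorname{supp}\hat\Omega\subseteq K\qquad\text{and}\qquad\|\hat\Omega-\Omega^*\|_\infty\le\rho\,\|\Gamma_{KK}^{-1}\|_{\infty\to\infty}\sqrt{\frac{\log d}{n}}.$$
It then selects every coefficient exceeding the right-hand side, and no false one. The *price* $\rho_S=\rho_S(k,d,n)$ is the infimum of the levels at which some estimator succeeds with probability at least $2/3$ on every instance satisfying (A1)–(A4). The estimator knows $S$, $k$ and the three constants. Without truncation, $\rho_{\mathbb R}=O(1)$ [Wai09].

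**Theorem 1.1 (Arbitrary truncation).**

(a) For every $\eta>0$ there is a constant $C$ such that $\rho_S\le Ck^{1/12+\eta}$ for all measurable $S$ and all $k,d,n$.

(b) If $n\ge k$ and $d\ge2k$, there is a union $S$ of two bounded intervals with $\rho_S\ge(k/\log d)^{1/12-o(1)}$ as $k/\log d\to\infty$.

**Theorem 1.2 (Classical truncation).** Fix $S$ with $\Pr[\mathcal N(0,1)\in S]>\alpha$. For large $k$, with $n\ge k$, $d\ge2k$ and $\log d\le k^{0.9}$,
$$\rho_S\asymp\begin{cases}(\log k)^{3/4}&\text{if $S$ is a half-line},\\ \log k/\log\log k&\text{if $S$ is a bounded interval}.\end{cases}$$
The upper bounds hold for all $k,d,n$.

**Theorem 1.3 (Bounded entries).** Suppose in addition that $|X_{ij}|\le B$ for a constant $B$, and that $n\ge k^2\log d$. Then, for every $S$, some estimator succeeds at level $O(1)$.

All our estimators succeed with probability at least $1-1/d$. The lower bounds use instances with $\Gamma_{KK}=I$, and they apply separately to variable selection and to $\ell_\infty$ estimation.

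These results also answer the question of [BDNP20]. The error can be driven to zero without any entrywise bound. Dropping that bound, however, costs a factor $k^{1/6+o(1)}$ in sample size in the worst case.

**Our techniques.** The truncated Lasso, which penalizes the truncated likelihood, can select a false variable even on an orthogonal design (Proposition 4.2). We instead estimate $\Gamma\Omega^*$ and pass this estimate to an ordinary Lasso. That calls for a nearly unbiased estimate of $\theta_i$ from the single response $y_i$.

By duality, the problem becomes one about signed Gaussian mixtures $p$: if $p$ has norm $\varepsilon$ on $S$, how large can $\int_Sp'$ be? Positive definiteness of the Gaussian kernel shows that $|p'|$ is at most about $\sqrt\varepsilon$ everywhere. An interval of length $\ell$ around a zero of $p$ can then contribute $\ell\sqrt\varepsilon$ to the integral and $\ell^3\varepsilon$ to the squared norm. The choice $\ell=\varepsilon^{1/3}$ gives $\varepsilon^{5/6}$, and we prove that no set does substantially worse. At $\varepsilon=k^{-1/2}$, the ratio $\varepsilon^{5/6}/\varepsilon$ is $k^{1/12}$.

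**Other related works.** The support theorem in the arXiv version of [BDNP20] assumes that $B^2k/(\alpha^5\sigma_{\min}(1-\beta))$ is small. Since $\sigma_{\min}\le B^2$, this ratio is at least $k$, so we do not use that theorem. The analysis of [DRZ20] excludes false variables for Gaussian random designs. General results on penalized likelihoods [LSRC15] assume incoherence of the Hessian at the unknown parameter, which (A3) does not imply. Recent work treats unknown truncation in regression [KMKC26] and in Gaussian estimation [LSSW26].

Several ideas below are borrowed.

- The duality between bias–variance trade-offs and pairs of priors is from [DL91, JN09] and, closest to our setting, [PW19].
- We use the primal-dual witness method [Wai09] and the implication from incoherence to compatibility [GB09].
- Running the Lasso on corrected correlations follows [LW12], and clipping follows the idea of [Cat12].
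- Theorem 1.3 adapts one-step debiasing [GBRD14].

The main new steps are the sharp inequalities for truncated Gaussian mixtures and their transfer, in both directions, to sparse regression.

## 2 Preliminaries

**Notation.** Rows of $X$ are $x^{(i)}$ and columns are $x_j$. Constants $c,C$ may depend on $\alpha,\beta,\sigma_{\min}$, and on $\eta$ or $B$ where these appear. They depend on $S$ only in arguments about a fixed interval or half-line. "With high probability" means with probability at least $1-d^{-2}$. The total variation norm of a signed measure is $\|\nu\|$.

**Truncated Gaussian distribution.** Let $\varphi$ be the standard normal density and let $P_\theta$ be $\mathcal N(\theta,1)$ conditioned on $S$. Define
$$Z(\theta)=\int_S\varphi(y-\theta)\,dy,\qquad\mu(\theta)=\mathbb E_\theta y,\qquad b(\theta)=\mu(\theta)-\theta=\frac{Z'(\theta)}{Z(\theta)}.$$
Let $\Theta=\{Z\ge\alpha\}$, and let $\Theta^+$ be its closed $1$-neighborhood.

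**Lemma 2.1.** The following hold at all $\theta$ within a fixed distance of $\Theta$.

- $Z(\theta)\ge c$, and $S\cap[\theta-C,\theta+C]$ has Lebesgue measure at least $c$.
- $y-\mu(\theta)$ is $C$-sub-Gaussian under $P_\theta$.
- $|b(\theta)|\le C$, $\ c\le\mu'(\theta)\le C$, and $|\mu''(\theta)|\le C$.

*Proof.* Cauchy–Schwarz gives $Z(\theta_0)^2\le Z(\theta)e^{(\theta-\theta_0)^2}$, so $Z(\theta)\ge c$. Hence $P_\theta$ has density at most $C\varphi(y-\theta)$. The other claims follow from this bound, because $\mu'$ is the variance and $\mu''$ is the third central moment. ∎

**Polynomials.** We use four classical facts; see [BE95] for the last three. Here $Q$ is a real polynomial of degree at most $m$, with $m\ge1$.

- **(P1) Taylor.** If an entire function is bounded by $M$ on a disc of radius $R$, its degree-$m$ Taylor polynomial has error at most $M(r/R)^m$ on the concentric disc of radius $r\le R/2$.
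- **(P2) Remez.** If $E\subseteq[-A,A]$ has measure at least $a>0$, then both $\sup_{|z|\le A}|Q(z)|$, over complex $z$, and the sum of the absolute values of the coefficients of $Q$ are at most $C(A,a)^m\|Q\|_{L^2(E)}$. This form follows by applying the Remez inequality to the half of $E$ where $|Q|$ is smallest.
- **(P3) Markov and Chebyshev.** If $|Q|\le1$ on $[-1,1]$, then $|Q'|\le m^2$ there, and $|Q(x)|\le(2|x|)^m$ for real $|x|\ge1$.
- **(P4) Legendre.** If $\|Q\|_{L^2[u,v]}=1$, then $|Q|\le(m+1)/\sqrt{v-u}$ on $[u,v]$. An *extremal polynomial* attains this bound at $u$ and has $|Q(v)|=1/\sqrt{v-u}$. It is a rescaling of $\sum_{l\le m}(2l+1)\mathrm{Leg}_l$.

## 3 Statistics for Support Recovery

### 3.1 Useful Lemmas

For a finitely supported signed measure $\nu$ on $\Theta^+$, write $p_\nu=\varphi*\nu$. With $I_j=[j,j+1)$, let
$$\|p\|_S=\sum_{j\in\mathbb Z}\|p\|_{L^2(S\cap I_j)}.$$
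Call a pair $(V,\delta)$ with $V\ge1$ and $0<\delta\le1/2$ *admissible* if
$$\Big|\int_Sp_\nu'\Big|\le V\|p_\nu\|_S+\delta\|\nu\|\qquad\text{for all such }\nu.$$

**Lemma 3.1 (Mixture inequality).** The pair $(V,\delta)$ is admissible in each of the following cases.

(a) $S$ is arbitrary and $V=C\delta^{-1/5-\eta}$.

(b) $S$ is a half-line, $\delta\le1/16$, and $V=C\log^{3/4}(1/\delta)$.

(c) $S$ is a bounded interval, $\delta\le1/16$, and $V=C\log(1/\delta)/\log\log(1/\delta)$.

**Lemma 3.2 (Correcting one response).** If $(V,\delta)$ is admissible, there is $g:S\to\mathbb R$ such that $\mathbb E_\theta g^2\le CV^2$ for $\theta\in\Theta$, and
$$r(\theta)=\mathbb E_\theta g-b(\theta)$$
is $C\delta\log^2(V/\delta)$-Lipschitz on $\Theta$.

We also need a pilot estimator. Let $\tilde\mu$ equal $\mu$ on $\Theta^+$. Extend it continuously, by linear interpolation across bounded gaps and with slope $1$ on unbounded gaps.

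All slopes of $\tilde\mu$ lie in $[c,C]$. On $\Theta^+$ and on gaps shorter than a large constant, this is Lemma 2.1. On longer gaps it follows from $|b|\le C$ at the endpoints. Let $G'=\tilde\mu$ and define
$$\tilde\Omega\in\arg\min_\Omega\ \frac1n\sum_i\Big(G(x^{(i)}\Omega)-y_ix^{(i)}\Omega\Big)+\lambda_0\|\Omega\|_1,\qquad\tilde\theta=X\tilde\Omega.$$

**Lemma 3.3 (Pilot).** For a suitable $\lambda_0\asymp\sqrt{\log d/n}$, with high probability,
$$\|\tilde\theta-\theta\|_2^2\le Ck\log d,\qquad\|\tilde\Omega-\Omega^*\|_1\le Ck\sqrt{\log d/n}.$$

**Lemma 3.4 (Lasso guarantee).** Suppose $\|T-\Gamma\Omega^*\|_\infty\le\zeta$ with $\zeta>0$, and put $\lambda=3\zeta/(1-\beta)$. Then
$$\tfrac12\Omega^\top\Gamma\Omega-T^\top\Omega+\lambda\|\Omega\|_1$$
has a unique minimizer. It is supported in $K$, and its $\ell_\infty$ error is at most $2\lambda\|\Gamma_{KK}^{-1}\|_{\infty\to\infty}$.

Below, $\xi_i=y_i-\mu(\theta_i)$. These variables are independent, centered and sub-Gaussian.

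### 3.2 Proof of the upper bounds in Theorems 1.1 and 1.2

Take $g$ and $r$ from Lemma 3.2, and extend $r$ from $\Theta$ to $\mathbb R$ with the same Lipschitz constant. Let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$, where $M=V\sqrt{n/\log d}$. Define
$$T_j=\frac1n\sum_i\Big(X_{ij}\big(y_i+r(\tilde\theta_i)\big)-[X_{ij}g(y_i)]_M\Big).$$
Fix $j$ and put $U_i=X_{ij}g(y_i)$. Since $\theta_i=\mu(\theta_i)-\mathbb Eg(y_i)+r(\theta_i)$,
$$n(T-\Gamma\Omega^*)_j=\sum_iX_{ij}\xi_i+\sum_iX_{ij}\big(r(\tilde\theta_i)-r(\theta_i)\big)-\sum_i\big([U_i]_M-\mathbb EU_i\big).$$
Each of the following bounds holds for all $j$ with high probability.

- The first sum is $O(\sqrt{n\log d})$.
- The second is $O(\delta\log^2(V/\delta)\sqrt{nk\log d})$, by Cauchy–Schwarz and Lemma 3.3. This needs no independence between the pilot and the data.
- The third is $O(V\sqrt{n\log d})$. Indeed, $\sum_i\mathbb EU_i^2\le CnV^2$, so clipping changes its mean by at most $CnV^2/M$. Bernstein's inequality bounds its fluctuation by $C(V\sqrt{n\log d}+M\log d)$.

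Lemma 3.4 now gives
$$\rho_S\le C\big(V+\sqrt k\,\delta\log^2(V/\delta)\big).$$
For arbitrary $S$, apply Lemma 3.1(a) with $\delta=k^{-5/12}$. For a half-line or a bounded interval, apply part (b) or (c) with $\delta=1/k$. ∎

### 3.3 Proof of Theorem 1.3

By Lemma 2.1, $1/\mu'$ is bounded and Lipschitz on $\Theta$. Let $\omega$ be a bounded Lipschitz extension to $\mathbb R$, and set
$$T_j=\frac1n\sum_iX_{ij}\Big(\tilde\theta_i+\omega(\tilde\theta_i)\big(y_i-\tilde\mu(\tilde\theta_i)\big)\Big).$$
With $e_i=\tilde\theta_i-\theta_i$, the expression in the outer parentheses equals
$$\theta_i+\omega(\theta_i)\xi_i+\big(\omega(\tilde\theta_i)-\omega(\theta_i)\big)\xi_i+O(e_i^2).$$
For $|e_i|\le1$ this is Taylor's theorem. For $|e_i|>1$ the remainder is $O(|e_i|)$.

With high probability, the second term contributes $O(\sqrt{\log d/n})$ to each $T_j$. The last contributes $O(k\log d/n)$, which is no larger because $n\ge k^2\log d$.

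For the third term, Lemma 3.3 gives $\|\tilde\Omega-\Omega^*\|_1\le C$. Its contribution is therefore at most $H_j/n$, where
$$H_j=\sup_{\|\Delta\|_1\le C}\Big|\sum_iX_{ij}\xi_i\big(\omega(\theta_i+x^{(i)}\Delta)-\omega(\theta_i)\big)\Big|.$$
Introduce independent signs $\epsilon_i$. Symmetrization and the contraction principle [LT91, Lemma 6.3 and Theorem 4.12] give, for $t>0$,
$$\mathbb Ee^{tH_j}\le\mathbb E\exp\Big(Ct\max_l\Big|\sum_i\epsilon_i\xi_iX_{ij}X_{il}\Big|\Big)\le2d\,e^{C't^2n}.$$
So $\max_jH_j\le C\sqrt{n\log d}$ with high probability. Lemma 3.4 finishes the proof. ∎

### 3.4 Proof of Lemma 3.1

Normalize $\|\nu\|=1$ and write $p=p_\nu$. This function is entire, and
$$|p(x+\mathrm iy)|\le e^{y^2/2}\int\varphi(x-\theta)\,d|\nu|(\theta).\tag{3.1}$$
Let $M_j(R)$ be the maximum of $|p|$ on the disc of radius $R$ around $j$. By (3.1), $\sum_jM_j(R)\le C_R$.

**(a)** We prove that, for every small $\eta>0$,
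$$\|p\|_S\le\varepsilon\quad\Longrightarrow\quad\int_S|p'|\le C\varepsilon^{5/6-\eta}.\tag{3.2}$$
This suffices after renaming $\eta$, because $C\varepsilon^\gamma\le\delta+C'\delta^{-(1-\gamma)/\gamma}\varepsilon$ for $0<\gamma<1$. Since $\int|p'|\le1$, we may assume $0<\varepsilon<1/2$.

*Step 1: $p$ is small near $\Theta^+$.* Let $J=\{j:I_j\cap\Theta^+\ne\emptyset\}$. By Lemma 2.1 there is $A\ge2$ such that $E_j=S\cap[j-A,j+A]$ has measure at least $c$ for each $j\in J$.

Apply (P1) and (P2) to the Taylor polynomial at $j$. For all $u\ge2$ and $m\ge1$,
$$M_j(2)\le C_0^m\big(\|p\|_{L^2(E_j)}+u^{-m}M_j(uA)\big),$$
where $C_0\ge2$ depends only on $\alpha$. Take $u=C_0^{1/\eta}$ and $m=\lceil\log_u(1/\varepsilon)\rceil$. Summing over $j$ gives
$$\sum_{j\in J}M_j(2)\le C\varepsilon^{1-\eta}.\tag{3.3}$$

*Step 2: $p'$ is small everywhere.* Let $s_j=\sup_{I_j}|p'|$. Let $\psi$ be the density of $\mathcal N(0,1/2)$ and put $f=\psi*\nu$, so that $p=\psi*f$.

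Fix a nonzero smooth function $\chi$ supported in $[-1/2,1/2]$, and set $w=\varphi*|\hat\chi|^2$. Then $w(x)\ge ce^{-x^2}$. Also $w(x)=\int e^{\mathrm itx}a(t)\,dt$ for a smooth function $a$ supported in $[-1,1]$. Cauchy–Schwarz, applied to $p'=\psi'*f$, gives
$$s_j^2\le C\int w(x-j)f(x)^2\,dx.$$
Completing the square shows that
$$\int e^{\mathrm itx}\psi(x-\theta)\psi(x-\theta')\,dx=e^{\mathrm it\theta-t^2/4}\varphi(\theta+\mathrm it/2-\theta').$$
Consequently,
$$\int w(x-j)f(x)^2dx=\int\!\!\int e^{\mathrm it(\theta-j)}a(t)e^{-t^2/4}p(\theta+\mathrm it/2)\,dt\,d\nu(\theta).$$
For $\theta\in I_l$ and $|t|\le1$, Cauchy's estimates bound $p$ and its first four derivatives at $\theta+\mathrm it/2$ by $CM_l(2)$. Four integrations by parts then bound the inner integral by $CM_l(2)(1+|l-j|)^{-4}$. Therefore
$$s_j\le C\sum_{l\in J}(1+|l-j|)^{-2}\big(M_l(2)\,|\nu|(I_l)\big)^{1/2}.$$
Sum over $j$, and use Cauchy–Schwarz and (3.3):
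$$\sum_js_j\le C\varepsilon^{(1-\eta)/2}.\tag{3.4}$$

*Step 3: counting crossings.* Put $\varepsilon_j=\|p\|_{L^2(S\cap I_j)}$ and $m=\lceil\log_2(1/\varepsilon)\rceil$. By (P1) and Cauchy's estimate, the degree-$m$ Taylor polynomial $Q$ at $j$ satisfies
$$|p-Q|,\ |p'-Q'|\le e_j:=\varepsilon M_j(4)\quad\text{on }I_j.$$
A nonconstant $Q$ takes each value at most $m$ times, so $\int_{\{|Q|\le t\}}|Q'|\le2mt$. The part of $S\cap I_j$ where $|p|>t$ has measure at most $\varepsilon_j^2/t^2$. Splitting at the level $|p|=t$ gives
$$\int_{S\cap I_j}|p'|\le3me_j+2mt+s_j\varepsilon_j^2/t^2\qquad(t>0).$$
Optimizing $t$ bounds this by $3m(e_j+s_j^{1/3}\varepsilon_j^{2/3})$. By Hölder's inequality,
$$\int_S|p'|\le Cm\Big(\varepsilon+\Big(\sum_js_j\Big)^{1/3}\varepsilon^{2/3}\Big).$$
Together with (3.4), this proves (3.2).

**(b)** By reflection, take $S=[u,\infty)$, so that $\int_Sp'=-p(u)$. Let $L=\log(1/\delta)$. By (3.1), $|p|\le e^{2L}$ on the disc of radius $2\sqrt L$ around $u$. Using (P1) and (P4) on $[u,u+\sqrt L]$,
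$$|p(u)|\le(m+1)L^{-1/4}\|p\|_S+(m+2)e^{2L}2^{-m}.$$
Take $m=\lceil CL\rceil$.

**(c)** Let $S=[u,v]$. Then $\Theta^+$ is bounded, so $|p(z)/\varphi(z)|\le e^{C|z|}$. By (P1) with $R=m$ large, a degree-$m$ polynomial approximates $p/\varphi$ on $S$ within $(C/m)^m$. By (P4),
$$|p(v)-p(u)|\le Cm\|p\|_S+(C'/m)^m.$$
Take $m=\lceil CL/\log L\rceil$, again with $L=\log(1/\delta)$. ∎

### 3.5 Proof of Lemma 3.2

Give pairs $(p,\nu)$ the norm $V\|p\|_S+\delta\|\nu\|$. On the subspace of pairs $(p_\nu,\nu)$, the functional $-\int_Sp_\nu'$ has norm at most $1$. By Hahn–Banach it extends to a functional $\int_Sgp+\Lambda(\nu)$, where
$$\sup_j\|g\|_{L^2(S\cap I_j)}\le V,\qquad|\Lambda(\nu)|\le\delta\|\nu\|.$$
The first bound gives $\mathbb E_\theta g^2\le CV^2$ on $\Theta$. The second, applied to point masses, shows that
$$F(\theta)=\int_Sg(y)\varphi(y-\theta)\,dy-Z'(\theta)$$
satisfies $|F|\le\delta$ on $\Theta^+$.

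The function $F$ is entire and bounded by $CV$ on the strip $|\operatorname{Im}z|\le4$. Fix $\theta_0\in\Theta$ and let $m=\lceil\log_2(V/\delta)\rceil$. By (P1) and Cauchy's estimate, the degree-$m$ Taylor polynomial at $\theta_0$ and its derivative approximate $F$ and $F'$ within $C\delta$ on $[\theta_0-1,\theta_0+1]$. By (P3), $|F'|\le Cm^2\delta$ on this interval.

Since $r=F/Z$, we get $|r|\le C\delta$ and $|r'|\le Cm^2\delta$ on $\Theta^+$. The derivative bound handles pairs in $\Theta$ at distance at most $1$. The uniform bound handles all other pairs. ∎

### 3.6 Proofs of Lemmas 3.3 and 3.4

*Lemma 3.3.* With high probability, $\|X^\top\xi/n\|_\infty\le\zeta_0:=C\sqrt{\log d/n}$. Set $\lambda_0=3\zeta_0/(1-\beta)$, $\Delta=\tilde\Omega-\Omega^*$ and $D=(\Delta^\top\Gamma\Delta)^{1/2}$. Optimality and strong convexity of $G$ give
$$cD^2\le(\lambda_0+\zeta_0)\|\Delta_K\|_1-(\lambda_0-\zeta_0)\|\Delta_{K^c}\|_1.$$
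Let $z=\Delta_K+\Gamma_{KK}^{-1}\Gamma_{KK^c}\Delta_{K^c}$. Then $X_Kz$ is an orthogonal projection of $X\Delta$, so $\|z\|_1\le\sqrt{k/\sigma_{\min}}\,D$. By (A3), $\|\Delta_K\|_1\le\|z\|_1+\beta\|\Delta_{K^c}\|_1$. Hence
$$cD^2+\zeta_0\|\Delta_{K^c}\|_1\le C\zeta_0\sqrt k\,D.$$
It follows that $D\le C\zeta_0\sqrt k$ and $\|\Delta\|_1\le Ck\zeta_0$. ∎

*Lemma 3.4.* Let $e=T-\Gamma\Omega^*$, and let $\hat\Omega$ be the unique minimizer among vectors supported in $K$. For some $W$ with $\|W\|_\infty\le1$,
$$(\hat\Omega-\Omega^*)_K=\Gamma_{KK}^{-1}(e_K-\lambda W).$$
This gives the error bound. For $j\notin K$, (A3) gives
$$|(T-\Gamma\hat\Omega)_j|\le\zeta+\beta(\zeta+\lambda)<\lambda.$$
So $\hat\Omega$ is a global minimizer. The strict inequality forces every global minimizer to vanish outside $K$. ∎

## 4 Lower Bounds

### 4.1 A Useful Lemma

A *test function* is a finite sum $q(y)=\sum_lc_le^{t_ly}$ with all $t_l\in\Theta$. Write $\|q\|_*=\sum_l|c_l|e^{t_l^2}$.

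**Lemma 4.1 (Embedding).** Suppose $[-a,a]\subseteq\Theta$ with $0<a\le1$, and let $n\ge k$ and $d\ge2k$. Put
$$L=\lceil5\beta^{-2}\log d\rceil,\qquad N=\lfloor k/(3L)\rfloor,$$
and assume $N\ge1$. If a test function satisfies $\|q\|_*\le\sqrt N$ and $\mathbb E_0q^2\le1$, then
$$\rho_S\ge c\,|\mathbb E_0q'|,$$
where $c>0$ depends only on $\alpha,\beta,a$.

### 4.2 Proof of the lower bounds in Theorems 1.1 and 1.2

In each case $N\asymp k/\log d$ is large, and we construct a test function.

**Two intervals.** Choose $A$ so that $\Pr[\mathcal N(\theta,1)\in[-A,A]]\ge\alpha$ for all $|\theta|\le1$. For a large integer $m$, let
$$R=\sqrt m,\qquad\ell=m^{-m/3},\qquad S=[-A,A]\cup[R-\ell,R+\ell].$$
Put $z(y)=m(e^{y/m}-1)$ and
$$q_0(y)=z(y)^{m-1}\big(z(y)-z(R)\big).$$
Its exponents lie in $[0,1]$, and $\|q_0\|_*\le(Cm)^m$. On $[-A,A]$, both $|q_0|$ and $|q_0'|$ are at most $C^m$.

On the short interval, $z=(1+o(1))\sqrt m$, $z'=1+o(1)$ and $\varphi\ge C^{-m}$. Also
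$$q_0'=z'z^{m-2}\big(z+(m-1)(z-z(R))\big).$$
Since $m\ell\to0$, on this interval
$$q_0'\ge C^{-m}m^{m/2},\qquad|q_0|\le C^m\ell\,m^{m/2}.$$
Using $\ell^3m^m=1$ and $\alpha\le Z(0)\le1$, we obtain
$$\mathbb E_0q_0^2\le C^m,\qquad\mathbb E_0q_0'\ge C^{-m}m^{m/6}-C^m.$$
Take the largest $m$ with $(Cm)^m\le\sqrt N$. Then $m^m=N^{1/2-o(1)}$ and $C^m=N^{o(1)}$. Lemma 4.1, applied to $q=C^{-m}q_0$, gives $\rho_S\ge N^{1/12-o(1)}$.

**A bounded interval.** Let $S=[u,v]$. Since $Z(0)>\alpha$, some interval $[-a,a]$ lies in $\Theta$. Put $z(y)=(m/a)(e^{ay/m}-1)$. Let $Q$ be the extremal polynomial of (P4) for $[z(u),z(v)]$, and set $q_0=Q\circ z$.

On $S$ we have $z(y)\to y$ and $z'\to1$ uniformly as $m\to\infty$. Hence $\mathbb E_0q_0^2\le C$, and (P2) gives $\|q_0\|_*\le(Cm)^m$. Integration by parts gives
$$Z(0)\,\mathbb E_0q_0'=\big[q_0\varphi\big]_u^v+\int_Sy\,q_0(y)\varphi(y)\,dy.\tag{4.1}$$
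The term at $u$ has order $m$, and the other terms are bounded. Take $m\asymp\log N/\log\log N$ with $(Cm)^m\le\sqrt N$. Lemma 4.1, applied to $cq_0$, gives $\rho_S\ge c\log N/\log\log N$.

**A half-line.** By reflection, let $S=[u,\infty)$. Then $[-a,\infty)\subseteq\Theta$ for some $a>0$. Let $Q$ be the extremal polynomial for $[1,e^{12}]$, and set
$$q_0(y)=m^{-1/4}Q(e^x),\qquad x=(y-u)/\sqrt m.$$
The exponents lie in $[0,\sqrt m]$, so (P2) gives $\|q_0\|_*\le C^m$.

By a change of variables, the range $0\le x\le12$ contributes $O(1)$ to $\mathbb E_0q_0^2$. For $x\ge12$, (P3) and (P4) give $|Q(e^x)|\le(m+1)e^{mx}$. Therefore
$$q_0(y)^2\varphi(y)\le Cm^2e^{2mx-mx^2/4}\le Cm^2e^{-mx}.$$
So $\mathbb E_0q_0^2\le C$.

Since $|q_0(u)|\ge cm^{3/4}$, identity (4.1) with $v=\infty$ gives $|\mathbb E_0q_0'|\ge cm^{3/4}-C$. Take $m\asymp\log N$ with $C^m\le\sqrt N$. Lemma 4.1 gives $\rho_S\ge c(\log N)^{3/4}$.

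Finally, $\log N\asymp\log k$ under the hypotheses of Theorem 1.2. ∎

### 4.3 Proof of Lemma 4.1

We may assume $\mathbb E_0q'\ne0$. Let $\gamma\le\min(a,\alpha/4)$ be a small constant, to be fixed at the end.

**Two priors.** The density of $P_t$ with respect to $P_0$ is $e^{ty}/\mathbb E_0e^{ty}$, and $\mathbb E_0e^{ty}\le e^{t^2/2}/\alpha$. Define the signed measure
$$\nu=N^{-1/2}\sum_lc_l\,(\mathbb E_0e^{t_ly})\,(\delta_{t_l}-\delta_0).$$
It has total mass zero, and
$$\int P_t\,d\nu=\frac{q-\mathbb E_0q}{\sqrt N}P_0,\qquad\int t\,d\nu=\frac{\mathbb E_0q'}{\sqrt N},\qquad\int(1+t^2)\,d|\nu|\le\frac2\alpha.$$
Let
$$\pi_\pm=(1-\gamma\|\nu\|)\delta_0+\gamma(|\nu|\pm\nu).$$
These are probability measures on $\Theta$ with second moments at most $1$. Their means differ by $h=2\gamma\mathbb E_0q'/\sqrt N$. Both mixtures $F_\pm=\int P_t\,d\pi_\pm$ dominate $P_0/2$. Hence their $\chi^2$-divergence, in either order, is at most $8\gamma^2/N$.

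**One block.** A block has three groups of $N$ rows. Given a sign $s$, draw the means in the first group independently from $\pi_s$, and those in the second from $\pi_{-s}$. Let
$$U=\sum_{\text{group }1}\theta_i-\sum_{\text{group }2}\theta_i-sNh.$$
Condition on $|U|\le\sqrt N/\gamma$. By Chebyshev's inequality, this event has probability at least $1-2\gamma^2$. Give every row of the third group the mean $-\gamma^2U/N$. This has absolute value at most $\gamma/\sqrt N$, so it lies in $\Theta$.

Let $v\in\mathbb R^{3N}$ be the unit vector proportional to $(1,-1,\gamma^{-2})$ on the three groups. The vector of block means satisfies exactly
$$v^\top\theta=sb_0,\qquad b_0=\frac{2\gamma\,\mathbb E_0q'}{\sqrt{2+\gamma^{-4}}}.\tag{4.2}$$

Let $R_s$ be the law of the responses in the block. Lemma 2.1 gives $\mathrm{KL}(P_t\|P_0)\le Ct^2$ for $|t|\le a$. By Pinsker's inequality, $R_s$ is therefore within $C\gamma$ in total variation of
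$$F_s^{\otimes N}\otimes F_{-s}^{\otimes N}\otimes P_0^{\otimes N}.$$
The two product laws for $s=\pm$ have KL divergence at most $16\gamma^2$. Thus
$$\mathrm{TV}(R_+,R_-)\le C\gamma.\tag{4.3}$$

**The design.** Use $L$ blocks, which occupy $3NL\le n$ rows, and make all other rows zero. There are two kinds of columns.

- The $(3N-1)L\le k-1$ *nuisance columns* are $\sqrt n$ times an orthonormal basis of the vectors that are orthogonal to $v$ in every block.
- The remaining columns, at least $d/2$ of them, are the *candidates*
$$x_j=\sqrt{n/L}\,(s_{j1}v,\dots,s_{jL}v).$$

Here $s_j\in\{\pm1\}^L$ and $|s_j^\top s_l|\le\beta L$ for $j\ne l$. Such sign vectors exist by Hoeffding's inequality and a union bound.

Choose a candidate $J$ uniformly, and generate the blocks independently with the signs $s_J$. By (4.2), $\theta$ equals $\tau x_J$ plus a combination of nuisance columns, where $\tau=b_0\sqrt{L/n}$. Every resulting instance is $k$-sparse and satisfies (A1)–(A4) with $\Gamma_{KK}=I$.

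**The information bound.** By (4.3), the responses can be simulated from a channel that reveals each sign of $s_J$ independently with probability at most $C\gamma$ and erases it otherwise. Hence
$$I(J;y)\le C\gamma L\le\tfrac1{10}\log d$$
for small enough $\gamma$. By Fano's inequality, no estimator identifies $J$ with probability above $1/2$.

An estimate with $\ell_\infty$ error below $|\tau|/2$ would identify $J$. So would a selection with no false variables that includes all coefficients of size at least $|\tau|$. Since $|\tau|\ge c|\mathbb E_0q'|\sqrt{\log d/n}$, the lemma follows. ∎

**Remark.** The design can be chosen with entries $O(\sqrt{n/k})$. In a block, use the nonconstant cosine basis vectors of each group and two groupwise constant vectors orthogonal to $v$. Then tensor with the cosine basis of $\mathbb R^L$. The lower bounds therefore also hold with bounded entries when $n\asymp k$, so Theorem 1.3 needs some condition on $n$.

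### 4.4 The truncated Lasso

Let $l_n$ be the average truncated negative log-likelihood. The next example shows why we do not simply minimize $l_n+\lambda\|\cdot\|_1$. Its last step is the necessity argument of [ZY06].

**Proposition 4.2.** Suppose $\alpha<Z(0)<1$. There are a vector $\Omega^*$ and a design with orthogonal $\pm1$ columns, satisfying (A1), with the following property. If the rows are replicated so that $n\to\infty$, while $\lambda\to0$ and $\lambda\sqrt n\to\infty$, then the truncated Lasso selects a false variable with probability tending to one.

*Proof.* The analytic function $\mu'$ is not constant, since otherwise $P_0$ would be Gaussian. Choose $t_\pm$ near zero with $t_++t_-\ne0$ and with $v_\pm=\mu'(t_\pm)$ distinct. For odd $l$, take one row
$$\big(1,z_0,z_1,\dots,z_l,\ z_0\operatorname{sign}(z_1+\dots+z_l)\big)$$
for each $z\in\{\pm1\}^{l+1}$. The columns are orthogonal. Let
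$$\Omega^*=\Big(\frac{t_++t_-}2,\frac{t_+-t_-}2,\varepsilon,\dots,\varepsilon,0\Big),\qquad H=\nabla^2l_n(\Omega^*).$$
As $\varepsilon\downarrow0$, the weight of a row in $H$ tends to $v_{z_0}$. Therefore
$$\kappa:=H_{dK}H_{KK}^{-1}\operatorname{sign}(\Omega_K^*)\longrightarrow\frac{v_+-v_-}{v_++v_-}\,\mathbb E|z_1+\dots+z_l|.$$
Fix $l$ large and $\varepsilon$ small so that $|\kappa|>1$ and (A1) holds.

The Hessian of $l_n$ is positive definite and does not depend on $n$. Also $\nabla l_n(\Omega^*)=o_P(\lambda)$. So the minimizer $\hat\Omega$ is consistent and has the correct signs on $K$. If $\hat\Omega_d=0$, the optimality equations on $K$ give $|\partial_dl_n(\hat\Omega)|=(|\kappa|+o_P(1))\lambda$. With probability tending to one, this violates the condition $|\partial_dl_n(\hat\Omega)|\le\lambda$. ∎

## 5 Conclusion

Under a known truncation of constant probability, the usual prediction and $\ell_1$ rates survive up to constants (Lemma 3.3). The threshold for selecting a coefficient does not, and its growth depends on the shape of the set.

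Our results concern statistical accuracy. Given the scalar correction $g$, the estimator solves two convex programs, but we obtain $g$ by duality and claim no running time for computing it. Two statistical questions remain. One is the exact price for bounded entries when $k\ll n\ll k^2\log d$. The other is the price when every nonzero coefficient is promised to be large, since our lower bounds use many small ones.
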